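# Hidden tree structure survives infinite variance, up to Hölder's threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dot product hierarchical clustering is justified by a model in which each coordinate of the data is a Markov martingale indexed by an unknown tree. The model needs only first moments, whereas its dot products need second moments. We ask whether the tree can be found without them. If the observed variables have $q$ moments and the hidden variables have $s$, we show that the dendrogram is identifiable if and only if $1/q+1/s\le1$. Beyond this threshold, a single exchangeable distribution is generated by every tree with every choice of branch lengths. We then determine the minimax rate of recovery, up to constants, for $1\le q\le4$. It is attained by clipping the two arguments of the dot product at different levels. The asymmetry matters: when $q<2$, no coordinatewise transformation common to all the data vectors makes dot products reliable.

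## 1 Introduction

Gray, Modell, Rubin-Delanchy and Whiteley [8] explain agglomerative clustering through two assumptions. A hidden tree is a conditional independence graph, and each vertex carries an unbiased copy of the value at its parent. The expected product of two observations is then the height of their most recent common ancestor, so dot products reveal the tree. Their guarantees assume at least four moments.

Neither assumption mentions variance. Heights involve only hidden variables, which may be bounded even when their observed descendants have very heavy tails. Is the tree determined by the two assumptions themselves, or does it disappear with the second moments of the data?

We find that the answer depends on how integrability is shared between observed and hidden variables. We set out the model and an algorithm in section 2. In section 3 we locate the exact threshold for identifiability, prove that the algorithm is minimax optimal, and show that symmetric preprocessing cannot replace it.

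**Related work.** Latent trees with linear conditional means, a class which includes martingales, can be learned from second moments [1]. Without restrictions on the hidden variables, a star explains any distribution, as noted in [5]. The martingale property is such a restriction, and we determine when it suffices. Work on repeated measurements seeks the whole latent distribution, typically under independent errors [10] or injectivity conditions [12], neither of which we assume. Our counterexample exploits a failure of Fubini's theorem, in the spirit of the unbiased Bayes estimates of Bickel and Mallows [3].

The closest quantitative results concern robust covariance estimation, where clipping is a standard tool [7, 9]. For $n$ vectors of dimension $p$, entrywise error $\sqrt{\log n/p}$ is achievable with four moments [9]. With $2<q<4$ moments, robust averaging of products gives $(\log n/p)^{1-2/q}$ [2, 6], and with $q\le2$ it gives no rate. We improve this exponent whenever the hidden variables have more moments than the observed ones, and obtain polynomial rates for values of $q$ arbitrarily close to one. We are not aware of earlier results on this threshold or these rates. Our lower bounds use Le Cam's method [13] and the familiar idea of matching moments [11]. The new ingredient is the construction in lemma 2.

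## 2 Model and algorithm

### 2.1 Statistical model, moments and dendrogram

Let $\mathcal T$ be a rooted tree with leaves $[n]=\{1,\dots,n\}$, $n\ge2$. Its other vertices are *hidden*, and each has at least two children. A *model* on $\mathcal T$ is a family of integrable real random variables $X(v)$ satisfying the two assumptions of [8].

**A1.** The value at each non-root vertex $v$ is drawn from a Markov kernel applied to the value at its parent $\mathrm{Pa}_v$. The kernels may differ between edges and use independent randomness.

**A2.** $\mathbb E[X(v)\mid X(\mathrm{Pa}_v)]=X(\mathrm{Pa}_v)$ for each non-root vertex $v$.

The *leaf law* is the law of $(X(1),\dots,X(n))$. We observe $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^p$, where $\mathbf Y_i$ lists the values at leaf $i$ in $p$ independent copies of the model. Observation noise is treated as part of the final edge.

A hidden vertex $w$ has height $h(w)=\mathbb E[X(w)^2]$. Heights are nondecreasing away from the root, and a tree with such heights on its hidden vertices is a *dendrogram*. For leaves $i\ne j$, the merge height $m(i,j)$ is the height of their most recent common ancestor. Let $b$ be the least branch length $h(w)-h(\mathrm{Pa}_w)$ over non-root hidden vertices. If $b>0$, the merge heights determine the dendrogram.

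Fix $1\le q\le4$ and $\max\{q,2\}\le s\le\infty$. A model has *type* $(q,s)$ if its leaf variables are in $L^q$ and its hidden variables are in $L^s$. Taking $s\ge q$ loses nothing, by Jensen's inequality, and $s\ge2$ makes heights finite. Write $\mathcal M_n(q,s)$ for the models with $n$ leaves in which all these norms are at most one. Our results are governed by

$$\kappa=q\left(1-\frac1q-\frac1s\right)$$

and, when $\kappa>0$, by

$$\beta=\frac{\kappa}{\kappa+1}\cdot\frac{q-1}{q}\quad(q\le2),\qquad\qquad \beta=\frac{\kappa}{2\kappa+4-q}\quad(2\le q\le4).$$

We call $(q,s)$ *critical* if $\kappa=0$ and $1<q<2$.

### 2.2 Algorithm

Let $T_N(x)=\max\{-N,\min\{x,N\}\}$ and $\tau=(\log n)/p$. Functions act on vectors coordinatewise.

> **Algorithm 1: clustering with asymmetrically clipped dot products**
>
> 1. Set $M=\tau^{-1/q}$.
> 2. If $\kappa>0$, set $N=\tau^{-\beta/\kappa}$ and $g=T_N$. In the critical case, let $N=2^L$ be the largest power of two not exceeding $\tau^{-(q-1)/(2q)}$, and set $g=(L+1)^{-1}\sum_{l=0}^LT_{2^l}$.
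> 3. For $i<j$, set $\hat\alpha(i,j)=\hat\alpha(j,i)=p^{-1}\langle g(\mathbf Y_i),T_M(\mathbf Y_j)\rangle$.
> 4. Return the single linkage dendrogram. Its merge height $\hat m(i,j)$ is the maximum, over chains of distinct leaves from $i$ to $j$, of the least affinity between consecutive leaves.

Single linkage lets us bound the merge distortion $\max_{i\ne j}|\hat m(i,j)-m(i,j)|$ without any condition on $b$. By [8, Theorem 1], average linkage satisfies the same bound when the affinity error is below $b/2$.

## 3 Performance analysis

### 3.1 The dendrogram is identifiable exactly when Hölder's inequality applies

**Theorem 1.**

(a) *If $1/q+1/s\le1$, then in every model of type $(q,s)$ the leaf law determines the merge heights:*
$$m(i,j)=\mathbb E\big[X(i)\,\mathbb E[X(j)\mid X(i)]\big].$$

(b) *If $1/q+1/s>1$, then for each $n$ there is an exchangeable law $P^*$ on $\mathbb R^n$ with the following property. Every dendrogram on $[n]$ with root height at least one is the dendrogram of a model of type $(q,s)$ whose leaf law is $P^*$.*

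The proof is in appendix A.1. The iterated expectation in (a) exists even when $X(i)X(j)$ is not integrable. In (b), the bound on the root height is only a normalisation. All heights are finite, yet the data say nothing about the shape of the tree or its branch lengths, however large $p$ is. Observing many noisy copies of each leaf, as in [8], cannot help.

### 3.2 Asymmetric clipping attains the minimax rate

Define

$$r(\tau)=\begin{cases}\tau^\beta&\text{if }\kappa>0,\\ 1/\log(1/\tau)&\text{if $(q,s)$ is critical},\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2.** *There are $c,C>0$, depending only on $q$ and $s$, such that the following hold whenever $n\ge3$ and $\tau\le1/2$.*

(a) *Suppose $\kappa>0$ or $(q,s)$ is critical. For every model in $\mathcal M_n(q,s)$, with probability at least $1-n^{-2}$, algorithm 1 satisfies*
$$\max_{i\ne j}|\hat m(i,j)-m(i,j)|\le\max_{i\ne j}|\hat\alpha(i,j)-m(i,j)|\le C\,r(\tau).$$

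(b) *For any $(q,s)$ and any estimator of the tree, there is a model in $\mathcal M_n(q,s)$ with $b\ge c\,r(\tau)$ under which the estimator is correct with probability at most $e^{-\sqrt n/20}$. Likewise, for any estimator of the merge heights, there is such a model under which its merge distortion is below $c\,r(\tau)/2$ with probability at most $e^{-\sqrt n/20}$.*

The proof is in appendix A.2. If $b>4Cr(\tau)$, then on the event in (a), contracting the hidden edges of the output of length at most $2Cr(\tau)$ gives exactly $\mathcal T$. So $r(\tau)$ is also the order of the shortest branch that can be recovered uniformly. The table gives some values of $\beta$.

| | $q=3/2$ | $q=2$ | $q=3$ | $q=4$ |
|---|---|---|---|---|
| Robust averaging of products | no rate | no rate | $1/3$ | $1/2$ |
| Optimal exponent, $s=4$ | $1/27$ | $1/6$ | $5/14$ | $1/2$ |
| Optimal exponent, $s=\infty$ | $1/9$ | $1/4$ | $2/5$ | $1/2$ |

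At the endpoints $(1,\infty)$ and $(2,2)$ of the curve $\kappa=0$, the dendrogram is identifiable but no estimator is uniformly consistent.

### 3.3 No common transformation of the data rescues the dot product

A more obvious remedy for heavy tails is to clip or transform all the data in the same way, and then take dot products. This fails even for three leaves and bounded hidden variables. Write $((1,2),3)$ for the tree in which leaves 1 and 2 merge first.

**Theorem 3.** *Let $1<q<2$. There are $c>0$ and $p_0$ such that, for every $p\ge p_0$ and every $f:\mathbb R\to\mathbb R$, some model in $\mathcal M_3(q,\infty)$ on $((1,2),3)$ has $b\ge c$ and*
$$\mathbb P\big(\langle f(\mathbf Y_1),f(\mathbf Y_3)\rangle\ge\langle f(\mathbf Y_1),f(\mathbf Y_2)\rangle\big)\ge c.$$

The proof is in appendix A.3. The function $f$ may depend on $p$. On the same class, algorithm 1 has error of order $p^{-(1-1/q)^2}$.

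### 3.4 Interpretation

To see where $\kappa$ comes from, consider the measures

$$e_N=\tfrac12(\delta_N+\delta_{-N}),\qquad o_N=\tfrac1{2N}(\delta_N-\delta_{-N}).$$

The second has mass zero, first moment one and total variation norm $\|o_N\|=1/N$. Suppose that, given a centred ancestor $V$, two leaves are independent with law $\mu+Vo_N$, where $\mu$ is symmetric. Their joint law is

$$\mu^{\otimes2}+\mathbb E[V^2]\,o_N^{\otimes2}.$$

The last term is the only trace of the ancestor, and it becomes harder to see as $N$ grows.

Lemma 2 moves this term from scale $N$ to scale $2N$. An event of probability $\pi$, on which the leaves have size $N$ and the ancestor has size $d$, can move an amount of height of order $\pi dN$. It contributes $\pi N^q$ and $\pi d^s$ to the two moments. These balance at $d=N^{q/s}$, so moving one unit of height costs about $N^\kappa$.

If $\kappa<0$, the costs are summable over dyadic scales and the term can be sent to infinity. If $\kappa=0$, every scale costs the same, which produces the logarithmic rate. If $\kappa>0$, a height $\epsilon$ can be moved only as far as $N\approx\epsilon^{-1/\kappa}$, which is the lower clipping level of algorithm 1 when $\epsilon=r(\tau)$.

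## 4 Limitations and opportunities

We assume independent coordinates, whereas [8] allows mixing. Algorithm 1 uses $q$, $s$ and the moment bounds, and we have not studied adaptation or numerical performance. Theorem 3 does not cover data-dependent transformations such as ranks.

Our least favourable models have irregular kernels, as A1 and A2 permit, and smoothness assumptions might change the rates. Theorem 1(b) also needs signed data: for nonnegative leaves, Tonelli's theorem gives $\mathbb E[X(i)X(j)]=m(i,j)$. We have not determined the optimal rates for nonnegative data.

## References

[1] A. Anandkumar, K. Chaudhuri, D. Hsu, S. Kakade, L. Song and T. Zhang. Spectral methods for learning multivariate latent tree structure. *NeurIPS*, 2011.

[2] M. Avella-Medina, H. Battey, J. Fan and Q. Li. Robust estimation of high-dimensional covariance and precision matrices. *Biometrika*, 2018.

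[3] P. Bickel and C. Mallows. A note on unbiased Bayes estimates. *The American Statistician*, 1988.

[4] G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 2010.

[5] M. Choi, V. Tan, A. Anandkumar and A. Willsky. Learning latent tree graphical models. *JMLR*, 2011.

[6] L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[7] J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. *Annals of Statistics*, 2021.

[8] A. Gray, A. Modell, P. Rubin-Delanchy and N. Whiteley. Hierarchical clustering with dot products recovers hidden tree structure. *NeurIPS*, 2023. arXiv:2305.15022.

[9] Y. Ke, S. Minsker, Z. Ren, Q. Sun and W.-X. Zhou. User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science*, 2019.

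[10] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 1967.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

[12] S. Schennach. Measurement systems. *Journal of Economic Literature*, 2022.

[13] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Proofs and supporting results

Constants $c,C$ depend on $q$ and $s$. In lemmas 1 and 2 and appendix A.1 they may also depend on $n$. The proofs of theorems 2 and 3 use those lemmas only with $n\le3$.

Our counterexamples are built from mixtures. A *scheme* on $[n]$ is a countable family of components $\omega$, each consisting of:

- a weight $\pi_\omega>0$ and a nonempty set $A_\omega\subseteq[n]$;
- a symmetric, finitely supported, integer-valued random variable $V_\omega$;
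- finitely supported probability laws $K^i_{\omega,y}$ on $\mathbb R$, for each $i\in[n]$ and each value $y$ of $V_\omega$.

For $i\in A_\omega$, the law $K^i_{\omega,y}$ must have mean $y$. For $i\notin A_\omega$, it must have mean zero and not depend on $y$.

The *mass* of a scheme is $\sum\pi_\omega$ and its *signal* is $\sum\pi_\omega\mathbb EV_\omega^2$. Its *measure* and *cost* are, respectively,

$$P=\sum_\omega\pi_\omega\,\mathbb E\bigotimes_{i=1}^nK^i_{\omega,V_\omega},\qquad \sum_\omega\pi_\omega\mathbb E|V_\omega|^s+\max_i\int(1+|x_i|^q)\,dP.$$

If $s=\infty$, we omit the first term of the cost and require $|V_\omega|\le n$ instead.

A component is *null* if $V_\omega=0$, in which case we take $A_\omega=[n]$. Thus the measure of a null scheme is a weighted sum of products of mean-zero laws. For a hidden vertex $w$, let $A(w)$ be the set of leaves descending from it.

The first lemma turns a scheme into a model. It stores $\omega$ in the hidden values in such a way that the leaves learn nothing further about it.

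**Lemma 1.** *There is a Markov kernel $\Phi$ on $\mathbb R^n$ with the following property. Take a tree $\mathcal T$ and a scheme of mass one, finite cost and measure $P$, in which every $A_\omega$ has the form $A(w)$. Then there is a model on $\mathcal T$ of type $(q,s)$, with norms bounded in terms of the cost, leaf law $P\Phi$, and heights*
$$h(w)=\frac1{18}+\sum_{\omega:\,A_\omega\supseteq A(w)}\pi_\omega\mathbb EV_\omega^2.$$

*Proof.* For $|z|\le1/3$, let $\Phi_z$ act independently on coordinates, sending $x_i$ to $2x_i$ with probability $1/2$ and to $\pm1$ with probabilities $(1\pm2z)/4$. Let $\Phi$ be the average of $\Phi_{(\cos\theta)/3}$ over uniform $\theta\in[0,2\pi]$.

Choose distinct angles $\phi_\omega\in(0,\pi/(n+1))$. Draw $\omega$ according to its weight, draw $J$ uniformly from $\{0,\dots,n\}$, and set

$$U=\tfrac13\cos\big(\phi_\omega+2\pi J/(n+1)\big).$$

Independently of $J$, draw $V\sim V_\omega$ and then $\xi\sim\bigotimes_iK^i_{\omega,V}$. For hidden $w$ put

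$$X(w)=U+V\,\mathbf 1\{A_\omega\supseteq A(w)\},$$

and draw the leaves from $\Phi_U(\xi,\cdot)$.

Any hidden value $x$ determines $U$, by subtraction of the nearest integer $y$. It then determines $\omega$, because $\cos((n+1)\arccos 3U)=\cos((n+1)\phi_\omega)$. The process can therefore be generated edge by edge. A hidden child $w$ of a vertex with value $x$ adds a fresh copy of $V_\omega$ if $A(w)=A_\omega$, and otherwise copies $x$. A leaf child $i$ draws $\xi_i\sim K^i_{\omega,y}$ and applies $\Phi_U$, where $y=0$ if $i\notin A_\omega$. This proves A1. In the first case the conditional mean is $x$ by symmetry, and in the second it is $y+U=x$. This proves A2.

A trigonometric polynomial of degree at most $n$ has the same average over $n+1$ equally spaced angles as over the circle. Since $\Phi_z$ is a polynomial in $z$ of degree at most $n$, averaging $\Phi_U$ over $J$ gives $\Phi$, for every $\omega$. So the leaf law is $P\Phi$. In the same way $\mathbb E[U\mid\omega]=0$ and $\mathbb E[U^2\mid\omega]=1/18$, which gives the heights. Finally, $|X(w)|\le|V|+1$ and $|X(i)|\le2|\xi_i|+1$. ∎

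The second lemma carries out the movement between scales described in section 3.4.

**Lemma 2.** *Suppose $\gamma=q/s<1$, and put $N_l=8n^22^l$. There are finite sets $\Omega_0\subset\Omega_1\subset\cdots$ and triples $(\pi_\omega,\mu_\omega,V_\omega)$, with each $\mu_\omega$ a symmetric, finitely supported probability law, such that the following holds. For every nonempty $A\subseteq[n]$, there are laws $K^i_{\omega,y}$ making each $\omega$ a component with $A_\omega=A$, and for every $L$ the scheme $\Omega_L$ has*

1. *measure $\displaystyle\sum_{\omega\in\Omega_L}\pi_\omega\,\mathbb E\bigotimes_{i=1}^n\big(\mu_\omega+\mathbf 1_A(i)V_\omega\,o_{N_L}\big)$;*
2. *signal in $[1,C]$, and $|V_\omega|\le n\lceil2^{\gamma L}\rceil$ for all its components;*
3. *cost at most $C\sum_{l=0}^L2^{\kappa l}$.*

*Proof.* Let $\Omega_0$ have one component, with weight one, $\mu=e_{N_0}$, $V=\pm1$ and $K^i_y=\mu+\mathbf 1_A(i)y\,o_{N_0}$. We obtain $\Omega_l$ from $\Omega_{l-1}$ in $n$ steps, each of which only adds components. Put

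$$d=\lceil2^{\gamma l}\rceil\le2^l,\qquad u=o_{N_l}-o_{N_{l-1}},$$

$$F_i(\mu,y)=\bigotimes_{k\le i}\big(\mu+\mathbf 1_A(k)y\,o_{N_l}\big)\otimes\bigotimes_{k>i}\big(\mu+\mathbf 1_A(k)y\,o_{N_{l-1}}\big).$$

We maintain the invariant that, after step $i$, the measure of the scheme is $\sum_\omega\pi_\omega\mathbb EF_i(\mu_\omega,V_\omega)$. This holds for $i=0$ by induction on $l$, and for $i=n$ it is claim 1. Note that

$$F_i(\mu,y)-F_{i-1}(\mu,y)=y\,G(\mu,y),\tag{1}$$

where $G$ is $F_i$ with its $i$th factor replaced by $\mathbf 1_A(i)u$.

*Interpolation.* Consider a triple $(\pi,\mu,V)$ present before step $i$, and set

$$\mu_t=(1-t)\mu+\tfrac t2(e_{N_{l-1}}+e_{N_l}).$$

Then $G(\mu_t,y)$ is a polynomial of degree at most $n-1$ in each of $t$ and $y$. Lagrange interpolation at $t\in\{1/n,2/n,\dots,1\}$ and at $y=jd$, $|j|\le n$, gives

$$\mathbb E[VG(\mu,V)]=\sum_{t,j}\lambda_t\theta_j\,G(\mu_t,jd),\qquad\theta_j=\mathbb E[V\ell_j(V/d)].\tag{2}$$

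Here the $\lambda_t$ are the coefficients for extrapolation to $t=0$, and the $\ell_j$ are the Lagrange polynomials for the nodes $-n,\dots,n$. Since $\mathbb EV=0$, we may replace $\ell_j$ by $\ell_j-\ell_j(0)$ in $\theta_j$. Since $|V/d|\le n$, it follows that $|\lambda_t\theta_j|\le C_n\mathbb E[V^2]/d$, with $C_n$ depending only on $n$.

*New components.* For each of the $n$ values of $t$, add a triple $(\pi',\mu_t,V')$, where $V'$ is uniform on $\{jd:|j|\le n\}$ and

$$\pi'=8n(2n+1)C_n\,\frac{\pi\,\mathbb EV^2}{dN_l}.$$

This triple does not depend on $A$. Given $V'=jd$, let its leaf laws be the factors of $F_i(\mu_t,jd)$, with $\mathbf 1_A(i)a_{tj}u$ added to the $i$th factor, where

$$a_{tj}=(2n+1)\pi\lambda_t\theta_j/\pi',\qquad|a_{tj}|\le N_l/(8n).$$

These are probability laws. Indeed, $\mu_t$ has mass at least $1/(4n)$ at each of $\pm N_{l-1}$ and $\pm N_l$. The term proportional to $jd$ changes each of these masses by at most $nd/N_l\le1/(8n)$, and $a_{tj}u$ changes each by at most $1/(8n)$. The means are as required, because $u$ has zero mass and zero first moment.

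By (2), the $n$ new components together contribute

$$\sum_t\pi'\,\mathbb EF_i(\mu_t,V')+\pi\,\mathbb E[VG(\mu,V)]$$

to the measure. Doing this for every triple present before step $i$ restores the invariant, by (1).

*Signal and cost.* Each step multiplies the signal by at most

$$1+Cd/N_l\le1+C2^{-(1-\gamma)l}.$$

The product over all steps converges, which gives claim 2. Hence the total weight of $\Omega_l\setminus\Omega_{l-1}$ is at most $C2^{-(1+\gamma)l}$. These components have leaf laws supported in $[-N_l,N_l]$. They satisfy $|V'|^s\le C2^{ql}$ if $s<\infty$, and $|V'|\le n$ if $s=\infty$. Their cost is therefore at most $C2^{(q-1-\gamma)l}=C2^{\kappa l}$. ∎

### A.1 Proof of Theorem 1

**Part (a).** Write $X=X(i)$ and $X'=X(j)$, and let $W$ be the value at their most recent common ancestor. By A1 and A2, given $W$ the variables $X$ and $X'$ are independent with mean $W$. Thus $\mathbb E[X'\mid X]=\mathbb E[W\mid X]$. By Hölder's inequality $XW$ is integrable, so

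$$\mathbb E\big[X\,\mathbb E[X'\mid X]\big]=\mathbb E[XW]=\mathbb E[W^2]=m(i,j).\tag{3}$$

**Part (b).** Here $\kappa<0$, which forces $q<2\le s<\infty$. Apply lemma 2 and take all the components in $\bigcup_L\Omega_L$. This scheme has finite cost, and hence finite mass. By claim 2,

$$\max_{\omega\in\Omega_L}\|V_\omega o_{N_L}\|\le C2^{-(1-\gamma)L}\to0.$$

Letting $L\to\infty$ in claim 1 shows that its measure is $\sum_\omega\pi_\omega\mu_\omega^{\otimes n}$, whatever $A$ is.

Normalising the mass, we obtain schemes $\mathcal S_A$ with a common signal $\sigma^2>0$ and a common exchangeable measure $P$. This $P$ is also the measure of a null scheme.

Multiplying every $V_\omega$ and every leaf value by $2^k$ gives schemes $\mathcal S_A^{(k)}$, with signal $4^k\sigma^2$ and measure $P^{(k)}$. Fix $\nu\in(q,2)$ and probabilities $a_k\propto2^{-\nu k}$, $k\ge0$. Define

$$\bar P=\sum_ka_kP^{(k)},\qquad P^*=\bar P\Phi.$$

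Both laws are exchangeable, and they have finite $q$th moments because $\nu>q$.

Now take any dendrogram as in the statement. Put $b_w=h(w)-h(\mathrm{Pa}_w)$ for hidden $w$, with $b_w=h(w)-1/18$ at the root. Since $\nu<2$, there is a $k$ with $a_k4^k\sigma^2\ge\sum_wb_w$. Combine the schemes $\mathcal S^{(k)}_{A(w)}$ with masses $b_w/(4^k\sigma^2)$, and supply the remainder of $\bar P$ by null components. The resulting scheme has measure $\bar P$ and finite cost. Lemma 1 turns it into a model with the prescribed heights and leaf law $P^*$. ∎

### A.2 Supporting material and proof for Theorem 2

**Upper bound.** The map from affinities to single linkage merge heights is a maximum of minima, so it is 1-Lipschitz in the supremum norm (cf. [4]). It fixes $m$, because $m(i,k)\ge\min\{m(i,j),m(j,k)\}$. This proves the first inequality.

For the second, fix $i<j$ and keep the notation of (3). We have $|g|\le N$, $\mathbb E[g(X)X']=\mathbb E[g(X)W]$ and $\mathbb E|X'-T_M(X')|\le M^{1-q}$. Hence

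$$|\mathbb E\hat\alpha(i,j)-m(i,j)|\le B+NM^{1-q},\qquad B=\big|\mathbb E[W(X-g(X))]\big|.$$

Let $v=\mathbb E[g(X)^2T_M(X')^2]$. The summands of $\hat\alpha$ are bounded by $NM$, and $NM\tau=NM^{1-q}=N\tau^{1-1/q}$. Apply Bernstein's inequality with failure probability $2n^{-4}$ and take a union bound. With probability at least $1-n^{-2}$, for all pairs,

$$|\hat\alpha(i,j)-m(i,j)|\le B+C\sqrt{v\tau}+CN\tau^{1-1/q}.\tag{4}$$

If $q\le2$, then $v\le N^2M^{2-q}$, so $\sqrt{v\tau}\le N\tau^{1-1/q}$.

*The case $\kappa>0$.* Let $s'$ be conjugate to $s$, so that $q/s'=\kappa+1$. Hölder's inequality gives

$$B\le\|X-T_N(X)\|_{s'}\le N^{1-q/s'}=N^{-\kappa}=\tau^\beta.$$

If $q\le2$, the choice of $N$ gives $N\tau^{1-1/q}=N^{-\kappa}$, and we are done.

If $q>2$, then $v\le N^{4-q}\,\mathbb E[|X|^{q-2}|X'|^2]\le N^{4-q}$ and $\tau=N^{-(2\kappa+4-q)}$. So $\sqrt{v\tau}\le N^{-\kappa}$. Moreover $\kappa\ge q-2$ implies $N\le M$, whence

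$$N\tau^{1-1/q}=N^{-\kappa}(N/M)^{q/2-1}\le N^{-\kappa}.$$

*The critical case.* Now $2<s<\infty$. The last two terms of (4) are at most $C\tau^{(q-1)/(2q)}$, so it suffices to prove $B\le C/(L+1)$. Put

$$R_l=\mathbb E[X-T_{2^l}(X)\mid W],\qquad\rho=\mathbb E[|X|^q\mid W]^{1/q}.$$

We have $|R_l|\le2^{l(1-q)}\rho^q$. Since $\mathbb E[X\mid W]=W$, we also have $|R_l|\le|W|+2^l$. Therefore

$$|R_l|\le2|W|\mathbf 1\{|W|>2^l\}+\min\{2^{l+1},2^{l(1-q)}\rho^q\}.$$

Splitting at $2^l=\rho$ shows that the minima sum to at most $C\rho$. Consequently

$$(L+1)B\le\sum_{l\ge0}\mathbb E|WR_l|\le2\sum_{l\ge0}2^{l(2-s)}+C\|W\|_s\|\rho\|_q\le C.$$

This proves part (a).

**Lower bound.** We begin with two leaves. For discrete laws write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This is at most $\|P-Q\|$, and at most $\sum_x(P(x)-Q(x))^2/P(x)$.

**Lemma 3.** *For each $\tau\in(0,1/2]$ there are two schemes on $\{1,2\}$, of mass one and cost at most $C$, with every $A_\omega=\{1,2\}$, such that the first is null, the second has signal at least $c\,r(\tau)$, and their measures satisfy $H^2(P_0,P_1)\le\tau/4$.*

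*Proof.* Let $N=32\cdot2^L$, with $L\ge0$ to be chosen, and let $c_0$ be a small constant. Put $\epsilon=c_0$ if $(q,s)$ is $(1,\infty)$ or $(2,2)$, and otherwise put

$$\epsilon=c_0\Big/\sum_{l=0}^L2^{\kappa l}.$$

There is a scheme with signal $\epsilon$, cost at most $Cc_0$ and measure $\Lambda+\epsilon\,o_N^{\otimes2}$, where $\Lambda$ is the measure of a null scheme:

- If $s=q$, use one component of weight $\epsilon/N^2$, with $V=\pm N$ and $K^i_y=e_N+y\,o_N$. Its cost is at most $3\epsilon N^{q-2}=3\epsilon N^\kappa$.
- If $(q,s)=(1,\infty)$, use one component of weight $\epsilon$, with $V=\pm1$ and $K^i_y=(1-1/N)\delta_0+e_N/N+y\,o_N$.
- Otherwise, use $\Omega_L$ from lemma 2 with $n=2$ and $A=\{1,2\}$, rescaling the weights to make the signal $\epsilon$. The terms linear in $V_\omega$ in claim 1 have mean zero.

Start from $P_0=\Lambda$ and $P_1=\Lambda+\epsilon\,o_N^{\otimes2}$. These have the same marginals, so the null scheme also has cost at most $Cc_0$. Below we add null components of equal mass to both. For small $c_0$ the masses remain below one, and we make up the difference at $(0,0)$.

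*If $\kappa\le0$,* add nothing. Then $H^2\le\epsilon/N^2$. Taking $N$ of order $\tau^{-1/2}$ gives $H^2\le\tau/4$ and $\epsilon\ge c\,r(\tau)$.

*If $\kappa>0$ and $q\ge2$,* then $\epsilon$ has order $c_0N^{-\kappa}$. Add $\frac14N^{-q}e_N^{\otimes2}$ to both measures. They differ by $\epsilon/(4N^2)$ at four points, each of $P_0$-mass at least $N^{-q}/16$. Hence

$$H^2\le4\epsilon^2N^{q-4}\le CN^{-\kappa/\beta}.$$

*If $\kappa>0$ and $q<2$,* then $\epsilon$ again has order $c_0N^{-\kappa}$. Let $M=N^{(\kappa+1)/(q-1)}>N$ and put

$$\mu=\tfrac12e_N+\tfrac N{2M}e_M+\big(\tfrac12-\tfrac N{2M}\big)\delta_0,\qquad u=\tfrac N2(o_N-o_M),\qquad\pi=4\epsilon/N^2.$$

Both $\mu+u$ and $\mu-u$ are mean-zero probability laws. Add $\pi\mu^{\otimes2}$ to $P_0$, and add to $P_1$

$$\tfrac\pi2\big[(\mu+u)\otimes(\mu-u)+(\mu-u)\otimes(\mu+u)\big]=\pi\mu^{\otimes2}-\epsilon(o_N-o_M)^{\otimes2}.$$

The added cost is at most $C\pi NM^{q-1}\le Cc_0$. Now

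$$P_1-P_0=\epsilon\,(o_N\otimes o_M+o_M\otimes o_N-o_M\otimes o_M),$$

so $H^2\le3\epsilon/(NM)\le CN^{-\kappa/\beta}$.

In the last two cases, take the least $L$ with $CN^{-\kappa/\beta}\le\tau/4$. Then $\epsilon\ge c\tau^\beta$. ∎

For a law $P$ on $\mathbb R^2$, let $P^{1j}$ be the law on $\mathbb R^3$ which places $P$ on coordinates $(1,j)$ and zero on the remaining coordinate. Apply lemma 1 to

$$\tfrac12P_1^{12}+\tfrac12P_0^{13}\qquad\text{and}\qquad\tfrac12P_0^{12}+\tfrac12P_1^{13}.$$

After dividing all variables by a constant, we obtain models in $\mathcal M_3(q,s)$ on $((1,2),3)$ and $((1,3),2)$. Each has a centred root of constant height, and branch length at least $c\,r(\tau)$. Their leaf laws have $H^2\le\tau/4$, because $H^2$ is jointly convex and does not increase under $\Phi$.

By Le Cam's inequality [13, Section 2.4], any test between them based on $p$ independent copies has average error probability at least

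$$\tfrac14(1-H^2/2)^{2p}\ge\tfrac14e^{-p\tau/2}=\frac1{4\sqrt n}.$$

Take $k=\lfloor n/3\rfloor\ge n/5$ independent triples of leaves, each following one of these two models. If $n>3$, attach their roots to a new root with value zero, and attach any remaining leaves there, also with value zero. All $2^k$ resulting models lie in $\mathcal M_n(q,s)$ and have $b\ge c\,r(\tau)$.

Under the uniform prior the $k$ testing problems are independent. The probability of solving them all is thus at most

$$\Big(1-\frac1{4\sqrt n}\Big)^k\le e^{-\sqrt n/20}.$$

The correct tree solves them all. So does any estimate with merge distortion below $c\,r(\tau)/2$, by comparing $\hat m(1,2)$ with $\hat m(1,3)$ in each triple. This proves part (b). ∎

### A.3 Proof of Theorem 3

Let $\epsilon\in(0,1/2]$ be a small constant depending on $q$. Put $P_0=e_1^{\otimes2}$ and $P_1=P_0+\epsilon\,o_1^{\otimes2}$. The latter is the measure of a scheme with signal $\epsilon$: with probability $\epsilon$ both leaves equal $V=\pm1$, and otherwise they are independent signs.

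For each power of two $N\in[1,p^{1/q}]$, put $\mu=\frac12(e_N+e_{2N})$, $u=\frac N4(o_N-o_{2N})$ and

$$R_\pm=\big(1-\tfrac12N^{-q}\big)\delta_{(0,0)}+\tfrac12N^{-q}\big(\mu^{\otimes2}\pm u^{\otimes2}\big).$$

These are measures of null schemes, since $\mu+u$ and $\mu-u$ are mean-zero probability laws. Apply lemma 1 to

$$Q_N=\tfrac14\big(P_1^{12}+P_0^{13}+R_-^{12}+R_+^{13}\big).$$

This gives a model on $((1,2),3)$ with $b=\epsilon/4$ and norms bounded uniformly in $N$. A fixed rescaling, which can be absorbed into $f$, puts it in $\mathcal M_3(q,\infty)$. Every atom of $Q_N$ has mass at least $cN^{-q}$, and every nonzero transition probability of $\Phi$ is at least $12^{-3}$. So every atom of the leaf law has mass at least $c/p$.

Let

$$D=f(X(1))\,[f(X(2))-f(X(3))],\qquad a_N=\frac{f(2N)-f(-2N)}{2N}.$$

The $(1,2)$ and $(1,3)$ marginals of $Q_N$ differ by $\frac14(\epsilon\,o_1^{\otimes2}-N^{-q}u^{\otimes2})$. Under $\Phi(x,\cdot)$, the mean of $f(X(1))f(X(j))$ is $\frac14f(2x_1)f(2x_j)$ plus terms involving at most one coordinate of $x$. Those terms integrate to zero against this difference, so

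$$\mathbb ED=\tfrac1{16}\Big[\epsilon a_1^2-\tfrac1{16}N^{2-q}(a_N-a_{2N})^2\Big].\tag{5}$$

Let $S$ be a sum of $p$ independent copies of $D-\mathbb ED$, and put $\sigma^2=p\operatorname{Var}D$. The event in the theorem is $\{S\le-p\,\mathbb ED\}$. The lower bound on atoms implies

$$|D-\mathbb ED|\le C\sigma\quad\text{almost surely}.\tag{6}$$

Thus $\mathbb ES^4\le C\sigma^4$. By Hölder's inequality, the negative part $S_-$ satisfies $\mathbb ES_-=\frac12\mathbb E|S|\ge c\sigma$. The Paley–Zygmund inequality then gives $\mathbb P(S\le-c_1\sigma)\ge c_1$ for a constant $c_1>0$. This is also true if $\sigma=0$. It therefore suffices to find $N$ with $p\,\mathbb ED\le c_1\sigma$.

If $\mathbb ED\le0$ for some $N$, we are done. Otherwise (5) shows that $a_1\ne0$ and that, for every $N$ considered,

$$|a_N-a_{2N}|\le4\sqrt\epsilon\,|a_1|\,N^{q/2-1}.$$

Since $q<2$, these bounds are summable over powers of two. For small enough $\epsilon$ they give $|a_N|\ge|a_1|/2$ throughout.

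Take the largest $N$, so that $N>p^{1/q}/2$ and $|f(2N)-f(-2N)|\ge N|a_1|$. There are $x_1,x_2\in\{\pm2N\}$ with

$$|f(x_1)|\ge N|a_1|/2,\qquad|f(x_2)-f(0)|\ge N|a_1|/2.$$

The point $(x_1,x_2,0)$ is an atom of the leaf law, and there $|D|\ge N^2a_1^2/4$. By (5), $0<\mathbb ED\le a_1^2$. So (6) yields $\sigma\ge c\,p^{2/q}a_1^2$ for large $p$. As $2/q>1$, we obtain $p\,\mathbb ED\le c_1\sigma$ for all $p\ge p_0$, with $p_0$ independent of $f$. ∎
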